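# A distribution-free normal approximation for the generalisation error of noisy Gaussian process regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The learning curve of a Gaussian process is the mean of a random quantity, the Bayesian generalisation error of the training set actually drawn. We study the distribution of this error for $n$ i.i.d. inputs, a correctly specified prior of variance at most one, and a fixed positive noise level. Its standard deviation is $O(n^{-1/2})$, and it is asymptotically normal whenever the standard deviation is of larger order than $(\log n)/n$. The covariance function, the input distribution and the dimension are otherwise arbitrary and may change with $n$.

The proof goes through a theorem on random matrices. For a fixed test function, smooth on $[0,\infty]$, the linear spectral statistic of the Gram matrix of uniformly bounded i.i.d. vectors is asymptotically normal as soon as its variance diverges. The rate is optimal up to a logarithm.

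For Matérn covariances with lengthscale $\lambda\le1$ and uniform inputs on $[0,1]^d$, we obtain normality whenever $n^2\lambda^d\to\infty$. Examples show that neither the noise nor a lower bound on the variance can be dispensed with.

**Keywords:** Gaussian processes, Generalisation error, Central limit theorem, Kernel matrices

## 1 Introduction

A learning curve describes the performance of a predictor averaged over all training sets of a given size. A user has only one of these sets. To turn the curve into a guarantee, one needs to know how the error of a single training set is distributed about the mean.

For Gaussian process (GP) regression the mean has been studied at length. Williams and Vivarelli (2000) bounded it from above in one dimension by considering one or two training points at a time. Opper and Vivarelli (1999) bounded it from below using the eigenvalues of the covariance function. Approximations and asymptotic results followed (Sollich and Halees, 2002; Le Gratiet and Garnier, 2015; Jin et al., 2022), and are reviewed by Viering and Loog (2023).

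Williams and Vivarelli proposed variances as a subject for further work. They also stressed the early part of the curve, where the data are too sparse for an expansion about the infinite-data limit. In that regime no general description of the fluctuations appears to be available.

This paper gives one. We assume a bounded prior variance, a positive noise level and i.i.d. inputs. We show that the error is approximately normal whenever its standard deviation is large compared with an explicit bound on the effect of a single example. That bound is at most of order $(\log n)/n$, whereas the standard deviation is of order $n^{-1/2}$ in the standard stationary models with a fixed number of points per correlation volume.

The reason lies in a two-point calculation. The interactions of one training point with all the others have a bounded absolute sum, even when the input space has no geometry. We prove that this property, in a form which survives the deletion of a third point, forces normality once the variance is large. The argument applies to smooth spectral statistics of Gram matrices of arbitrary bounded i.i.d. vectors.

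Sections 2 and 3 introduce GPs and the covariance functions used as examples. Section 4 defines the generalisation error and computes its one-point and two-point differences. The general bounds are derived in Section 5. Section 6 applies them to stationary processes and examines the assumptions, and Section 7 discusses what remains open.

## 2 Gaussian processes

Consider a zero-mean GP on an input space $\mathcal X$ with covariance function $C_p$, observed in independent Gaussian noise of variance $\sigma^2>0$. We write
$$C_p(x,y)=\sigma^2\,v_x^{\mathrm T}v_y ,$$
where $x\mapsto v_x$ is a measurable map into a separable real Hilbert space and $u^{\mathrm T}v$ is the inner product.

A *configuration* is a finite multiset $\eta$ of inputs, and $\eta+x$ is the configuration with $x$ added. Put
$$G_\eta=\Big(I+\sum_{x\in\eta}v_xv_x^{\mathrm T}\Big)^{-1}. \tag{1}$$
After observations at $\eta$, the posterior covariance of the process is $\sigma^2v_x^{\mathrm T}G_\eta v_y$.

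The training inputs $\mathcal D_n=\{X_1,\dots,X_n\}$ are drawn independently from a distribution $\mu$. We denote their Gram matrix by $K=(C_p(X_i,X_j))$ and the resulting posterior variance by $s_n(x)$. We also set
$$\Sigma=\int v_xv_x^{\mathrm T}\,d\mu(x),\qquad \bar G=(I+n\Sigma)^{-1}.$$
For operators, $\|\cdot\|$ is the operator norm and $\preceq$ is the positive semidefinite order.

## 3 Covariance functions

The general results need only $C_p(x,x)\le1$.

In Section 6 we consider stationary covariances $C_p(x,y)=k((x-y)/\lambda)$ on $\mathbb R^d$, with lengthscale $\lambda$ and $k(0)=1$. We call the shape $k$ *regular* if it is integrable and $1-k(x)=O(|x|^\alpha)$ for some $\alpha>0$.

The squared exponential shape $e^{-|x|^2/2}$ is regular. So is the Matérn, or modified Bessel, shape of smoothness $\nu>0$, whose spectral density is proportional to $(1+|\omega|^2)^{-\nu-d/2}$. Williams and Vivarelli studied the squared exponential and the cases $\nu=1/2,3/2,5/2$ for $d=1$.

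## 4 The generalisation error of a training set

When the data are generated by the model, the expected squared error on a new noisy target, given the training inputs, is
$$E^g_{\mathcal D_n}=\sigma^2+\int s_n\,d\mu=\sigma^2\big(1+e(\mathcal D_n)\big),\qquad e(\eta)=\operatorname{tr}(\Sigma G_\eta). \tag{2}$$
Its mean is the learning curve $E^g(n)$. Operator convexity of the inverse gives $\mathbb E\,G_{\mathcal D_N}\succeq\bar G$ for $N\le n$. This is the inequality behind the Opper–Vivarelli bound.

We measure the departure from normality of a non-constant random variable $F$ by
$$\Delta(F)=\sup_z\Big|\mathbb P\Big(\frac{F-\mathbb EF}{\operatorname{sd}F}\le z\Big)-\Phi(z)\Big|, \tag{3}$$
where $\Phi$ is the standard normal distribution function.

For a function $F$ of configurations, define
$$D_xF(\eta)=F(\eta+x)-F(\eta),\qquad D_{xy}F=D_xD_yF .$$
Write $g_{xy}=v_x^{\mathrm T}G_\eta v_y$ and $p_{xy}=v_x^{\mathrm T}G_\eta\Sigma G_\eta v_y$, so that $p_{xx}=\int g_{xy}^2\,d\mu(y)$. The Woodbury formula for updates of rank one and two gives
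$$D_xe(\eta)=-\frac{p_{xx}}{1+g_{xx}}, \tag{4}$$
$$D_{xy}e(\eta)=\frac{2g_{xy}p_{xy}-g_{xy}^2\Big(\dfrac{p_{xx}}{1+g_{xx}}+\dfrac{p_{yy}}{1+g_{yy}}\Big)}{(1+g_{xx})(1+g_{yy})-g_{xy}^2}. \tag{5}$$

We also need the effect of deleting a point $u\in\eta$. Let primes denote quantities after the deletion. Then $G'=G+t\,Gv_uv_u^{\mathrm T}G$ with $t=1+g'_{uu}$, and therefore
$$\begin{aligned}g'_{xy}&=g_{xy}+t\,g_{xu}g_{uy},\\ p'_{xy}&=p_{xy}+t\,(g_{xu}p_{uy}+p_{xu}g_{uy})+t^2g_{xu}p_{uu}g_{uy}.\end{aligned} \tag{6}$$

## 5 Bounds on the fluctuations

The closest work on GPs is that of Malzahn and Opper (2001), who approximated sample fluctuations of learning curves by methods of statistical mechanics.

Rigorous limit theorems for related statistics have mostly been proved model by model. They cover sample covariance matrices built from independent entries (Bai and Silverstein, 2004; Lytova and Pastur, 2009), sparse and heavy-tailed matrices (Shcherbina and Tirozzi, 2010; Benaych-Georges et al., 2014), the eigenvalues of $K/n$ for a fixed kernel (Koltchinskii and Giné, 2000), and spatially local functionals of Euclidean samples (Penrose and Yukich, 2001).

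Divergence of the variance is known to be sufficient by itself for some special structures. These include counts in determinantal processes with Hermitian kernels (see Soshnikov, 2002) and the number of occupied boxes in an urn scheme (Dutko, 1989; Hwang and Janson, 2008). The urn scheme is the case of our problem in which distinct inputs have orthonormal feature vectors.

The idea that second differences control normality comes from Chatterjee (2008, 2009); see also Lachièze-Rey and Peccati (2017). For functions of general independent variables, those bounds contain a sum of third moments of first differences divided by $(\operatorname{sd}F)^3$. If the differences are only known to be bounded, this requires $\operatorname{Var}F\gg n^{2/3}$. The main task below is to bound every error term by the true variance, so that $n$ disappears.

Our assumptions on the GP are:

i. the prior variance satisfies $C_p(x,x)\le1$;

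ii. the noise variance $\sigma^2$ is positive;

iii. the training and test inputs are independent with common distribution $\mu$.

Constants $c,C$ may change from line to line. In this section they are absolute unless a dependence is indicated. We use the function
$$\ell(t)=t\log(2+1/t),$$
which is increasing, tends to zero with $t$, and satisfies $\ell(at)\le a\,\ell(t)$ for $a\ge1$.

### 5.1 The two-point condition

We say that a measurable function $F$ of configurations satisfies the *two-point condition with constant $M$* if the following hold.

**(a)** $|D_xF(\eta)|\le M$ for all $x$ and $\eta$.

**(b)** For every $\eta=\{x_1,\dots,x_N\}$ there is a symmetric matrix $A$, with non-negative entries and row sums at most $M$, such that for distinct $i,j,k$
$$|D_{x_ix_j}F(\eta^{ij})|\le A_{ij},\qquad |D_{x_ix_j}F(\eta^{ijk})|\le A_{ij}+\min(A_{ik},A_{jk}).$$
Superscripts list the deleted points.

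The condition passes to $F(\eta_0+\cdot)$ for any fixed $\eta_0$. We use (b) only through two consequences. For each index $l$,
$$\sum_{i}|D_{x_lx_i}F(\eta^{li})|\le M,\qquad \sum_{i,k}|D_{x_lx_i}F(\eta^{lik})|\,|D_{x_ix_k}F(\eta^{lik})|\le4M^2, \tag{7}$$
where all indices are distinct. The second inequality holds because each summand is at most $2A_{li}A_{ik}+A_{li}A_{lk}+A_{lk}A_{ki}$.

Let $F$ be real and satisfy the condition, and write $F$ also for $F(\mathcal D_n)$. Let $\mathbb E_j$ denote expectation given $X_1,\dots,X_j$. Define
$$m_j=\mathbb E_jF,\qquad d_j=m_j-m_{j-1},\qquad U_j=\mathbb E_j\sum_{i>j}d_i^2,\qquad \xi_j=U_j-\mathbb E_{j-1}U_j .$$
Thus $U_j$ is the variance that remains after $j$ inputs have been seen, and $\xi_j$ is its unpredictable change. We have $U_0=V:=\operatorname{Var}F$ and $U_n=0$. Condition (a) gives $|d_j|\le2M$.

**Lemma 1.** *For $2\le i\le n$,*
$$\operatorname{Var}\big(\mathbb E_1d_i^2\big)\le\frac{36M^2\,\mathbb Ed_i^2}{(i-1)(n-1)} .$$

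*Proof.* Let $w\in L^2(\mu)$ have mean zero and norm one. Take a further independent input $X_0$, and put $w_j=w(X_j)$. By duality it suffices to bound $\mathbb E[w_1d_i^2]$.

Let $F'$ and $d_i'$ be obtained from $F$ and $d_i$ by replacing $X_1$ with $X_0$. The variable $W=(w_1-w_0)d_i$ depends only on $X_0,\dots,X_i$ and integrates to zero in $X_i$. Hence
$$\mathbb E[WF]=\mathbb E[Wd_i]=\mathbb E[w_1d_i^2],\qquad \mathbb E[WF']=\mathbb E[(w_1-w_0)d_id_i']=0 .$$
The last equality follows on exchanging $X_0$ and $X_1$.

Put $\eta=\{X_k:2\le k\le n,\ k\ne i\}$ and $a(x,y)=|D_{xy}F(\eta)|$. The difference $F-F'$ equals $D_{X_iX_1}F(\eta)-D_{X_iX_0}F(\eta)$ plus a term not involving $X_i$. That term is orthogonal to $W$, so
$$|\mathbb E[w_1d_i^2]|\le\mathbb E\Big[|d_i|\,(|w_1|+|w_0|)\,\big(a(X_i,X_1)+a(X_i,X_0)\big)\Big]. \tag{8}$$
We estimate the four resulting terms. The estimates use only $\|w\|_2=1$, so they also apply to the constant function $1$.

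Let $a_{ik}=|D_{X_iX_k}F(\mathcal D_n^{ik})|$, so that $a_{i1}=a(X_i,X_1)$. Exchangeability and (7) give $\mathbb E[w_k^2a_{ik}]\le M/(n-1)$. Since $d_i$ is symmetric in $X_1,\dots,X_{i-1}$, two applications of the Cauchy–Schwarz inequality give
$$\begin{aligned}\mathbb E\big[|d_i||w_1|a_{i1}\big]&=\frac1{i-1}\mathbb E\Big[|d_i|\sum_{k=1}^{i-1}|w_k|a_{ik}\Big]\\&\le\frac{\|d_i\|_2}{i-1}\Big(M\sum_{k=1}^{i-1}\mathbb E[w_k^2a_{ik}]\Big)^{1/2}\le\frac{M\|d_i\|_2}{\sqrt{(i-1)(n-1)}} .\end{aligned}$$
The term containing $|w_0|a_{i1}$ obeys the same bound: integrate out $X_0$ and use the case $w\equiv1$.

Next put $J_w=\int|w(x)|\,a(X_i,x)\,d\mu(x)$. The inputs $X_0$ and $X_1$ are independent of $(X_i,\eta)$, so
$$\begin{aligned}\mathbb EJ_w^2&=\mathbb E\big[|w_0w_1|\,a(X_1,X_i)\,a(X_i,X_0)\big]\\&\le\mathbb E\big[w_1^2\,a(X_1,X_i)\,a(X_i,X_0)\big]\le\frac{4M^2}{n(n-1)} .\end{aligned}$$
For the last step, apply the second inequality of (7) to $\{X_0,\dots,X_n\}$ with $l=1$. After multiplication by $w_1^2$, its $n(n-1)$ summands have equal expectations.

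The term of (8) containing $|w_0|a(X_i,X_0)$ is at most $\|d_i\|_2\|J_w\|_2$. The term containing $|w_1|a(X_i,X_0)$ is at most $\|d_i\|_2\|w_1J_1\|_2=\|d_i\|_2\|J_1\|_2$. Each is therefore at most $2M\|d_i\|_2/(n-1)$. Adding the four bounds proves the lemma. ∎

The weights in Lemma 1 can be summed by an inequality of Hardy type, with no loss depending on $n$.

**Lemma 2.** *For $0\le k\le n$,* $\ \mathbb E_k\sum_{j>k}\xi_j^2\le CM^2U_k$.

*Proof.* The two-point condition survives fixing $X_1,\dots,X_k$, so we may take $k=0$. We have $\xi_j=\sum_{i>j}(\mathbb E_j-\mathbb E_{j-1})d_i^2$. Lemma 1, applied conditionally on $X_1,\dots,X_{j-1}$, gives
$$\|\xi_j\|_2\le6M\sum_{i>j}\frac{\|d_i\|_2}{\sqrt{(i-j)(n-j)}} .$$
Set $p=n-j$ and $r=n-i+1$. The matrix in this sum becomes $T_{pr}=(p(p-r+1))^{-1/2}$ for $1\le r\le p$. Comparison with integrals gives
$$\sum_{r\le p}T_{pr}\,r^{-1/2}\le\pi p^{-1/2},\qquad\sum_{p\ge r}T_{pr}\,p^{-1/2}\le2\pi r^{-1/2}.$$
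By the Schur test, $\|T\|^2\le2\pi^2$. Hence $\sum_j\mathbb E\xi_j^2\le72\pi^2M^2\sum_i\mathbb Ed_i^2=72\pi^2M^2V$. ∎

### 5.2 The normal approximation

As the inputs are revealed, we follow the normal law with mean $m_j$ and variance $U_j$. It starts as the proposed approximation and ends as a point mass at $F$. This is a version of Lindeberg's method for martingales. The smoothing step follows Bolthausen (1982), and random remaining variances are also used by Röllin (2018).

**Theorem 1.** *If a real function $F$ satisfies the two-point condition with constant $M$, then for every $\mu$ and $n$*
$$\Delta\big(F(\mathcal D_n)\big)\le C\,\ell\Big(\frac{M}{\operatorname{sd}F(\mathcal D_n)}\Big).$$

*Proof.* Let $a=K_0M$, where $K_0\ge8$ is an absolute constant chosen at the end. Until then, constants do not depend on $K_0$. If $V\le a^2$ the assertion is trivial, so assume $V>a^2$.

Fix $z\in\mathbb R$ and put
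$$u(x,\theta)=\Phi\Big(\frac{z-x}{\sqrt\theta}\Big),\qquad r(x,\theta)=\theta+(x-z)^2 .$$
Then $u_\theta=\frac12u_{xx}$, and $|\partial_x^ku|\le Cr^{-k/2}$ for $1\le k\le4$. Set
$$\theta_j=U_j+a^2,\qquad r_j=r(m_j,\theta_j),\qquad q_j=\mathbb E_{j-1}d_j^2,\qquad\delta_j=\theta_j-\theta_{j-1}=\xi_j-q_j .$$

*One step.* Abbreviate $(x,\theta,r)=(m_{j-1},\theta_{j-1},r_{j-1})$ and $(d,\delta)=(d_j,\delta_j)$. Since $|d|\le\sqrt r/4$, the function $r(\cdot,\theta)$ is at least $9r/16$ between $x$ and $x+d$. Taylor's formula gives
$$\begin{aligned}u(x+d,\theta)-u(x,\theta)&=d\,u_x(x,\theta)+d^2u_\theta(x,\theta)+O(|d|^3r^{-3/2}),\\ u(x+d,\theta+\delta)-u(x+d,\theta)&=\delta\,u_\theta(x,\theta)+O(|d\delta|r^{-3/2}+\delta^2r^{-2}),\end{aligned}$$
the second line when $|\delta|\le r/4$. It also holds when $|\delta|>r/4$, because its remainder is then at most $1+C|\delta|/r\le C\delta^2r^{-2}$.

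The explicit terms sum to zero in conditional expectation, since $\mathbb E_{j-1}d_j=0$ and $\mathbb E_{j-1}(d_j^2+\delta_j)=0$. The remainders are at most $C(Md^2+\delta^2/M)r^{-3/2}$, and $\delta_j^2\le2\xi_j^2+8M^2q_j$.

*Summing the steps.* Put $Y_j=Md_j^2+\xi_j^2/M$. We obtain
$$|\mathbb Eu(m_n,\theta_n)-u(m_0,\theta_0)|\le C\,\mathbb E\sum_jY_jr_{j-1}^{-3/2}\le C\int_{a^2}^\infty t^{-5/2}S(t)\,dt, \tag{9}$$
where $S(t)=\mathbb E\sum_jY_j\mathbf 1\{r_{j-1}\le t\}$.

Lemma 2 gives $\mathbb E_k\sum_{j>k}Y_j\le CMU_k$. In particular $S(t)\le CMV$.

For small $t$, let $\tau$ be the first $k$ with $r_k\le t$, and $\tau=\infty$ if there is none. Since $U_\tau\le t$, the same inequality at time $\tau$ gives $S(t)\le CMt\,\mathbb P(\tau<\infty)$. On $\{\tau<\infty\}$ we have $\mathbb E_\tau(F-z)^2\le r_\tau\le t$. Chebyshev's inequality therefore yields
$$\tfrac34\,\mathbb P(\tau<\infty)\le\mathbb P(|F-z|\le2\sqrt t)\le2\Delta(F)+2\sqrt{t/V}.$$
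Use this bound for $t\le V$, and $S(t)\le CMV$ for $t>V$. The right side of (9) is then at most
$$\frac{C\Delta(F)}{K_0}+\frac{CM}{\sqrt V}\Big(1+\log\frac V{a^2}\Big). \tag{10}$$

*Removing the smoothing.* Let $Z$ be an independent standard normal variable. Then $\mathbb Eu(m_n,\theta_n)=\mathbb P(F+aZ\le z)$, and $u(m_0,\theta_0)$ is within $Ca/\sqrt V$ of $\Phi((z-\mathbb EF)/\sqrt V)$.

The smoothing inequality (Bolthausen, 1982, Lemma 1) states that, for any $X$ independent of $Z$ and any $\varepsilon>0$,
$$\sup_z|\mathbb P(X\le z)-\Phi(z)|\le2\sup_z|\mathbb P(X+\varepsilon Z\le z)-\Phi(z)|+C\varepsilon .$$
Thus $\Delta(F)$ is at most twice (10) plus $Ca/\sqrt V$. Choose $K_0$ so that the coefficient of $\Delta(F)$ on the right is at most $1/2$, and rearrange. ∎

### 5.3 Spectral statistics

Call $f:[0,\infty)\to\mathbb R$ *smooth on $[0,\infty]$* if $f(x)=\chi(1/(1+x))$ for some $\chi\in C^\infty[0,1]$. Examples are the smooth functions of compact support, the function $x/(x+1)$, and any smooth function equal to $1/x$ for large $x$.

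Equations 4–6 remain valid for resolvents at complex arguments. Appendix A uses them to verify the two-point condition for the statistics below. Theorem 1 then gives the following result.

**Theorem 2.** *Let $v_1,\dots,v_n$ be i.i.d. vectors in a separable real Hilbert space, with $\|v_i\|^2\le b$. Let $H_0\succeq0$ and $B$ be deterministic bounded self-adjoint operators, and let $f$ be smooth on $[0,\infty]$. Then*
$$F=\operatorname{tr}B\Big[f\Big(H_0+\sum_iv_iv_i^{\mathrm T}\Big)-f(H_0)\Big]$$
*satisfies*
$$\Delta(F)\le C_f\,\ell\Big(\frac{\|B\|\,b\,(1+b)^C}{\operatorname{sd}F}\Big).$$
*The same bound holds for $F=\log\det(I+\sum_iv_iv_i^{\mathrm T})$, with an absolute constant and $\|B\|$ replaced by $1$.*

Taking $H_0=0$ and $B=I$, we find for every kernel with $C_p(x,x)\le1$, every $\mu$ and every $n$ that
$$\Delta(\operatorname{tr}f(K))\le C_f\,\frac{\log(2+\operatorname{sd}\operatorname{tr}f(K))}{\operatorname{sd}\operatorname{tr}f(K)} . \tag{11}$$

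At a fixed noise level, divergence of the variance therefore implies normality of the information gain $\frac12\log\det(I+K/\sigma^2)$. The same holds for the total Bayesian training error $\sum_is_n(X_i)=\sigma^2\operatorname{tr}K(K+\sigma^2I)^{-1}$.

The theorem is not restricted to regression. If $v_i$ is the difference of two coordinate vectors, it applies to the Laplacian of a multigraph whose edges are sampled independently from any common distribution.

### 5.4 The generalisation error

Theorem 2 applies directly to $e$, with $B=\Sigma$. That bound is poor when $\Sigma$ has eigenvalues much larger than $1/n$, because it ignores the fact that those directions have already been learnt. We rescale them first.

Let $n\ge4$ and define
$$\beta=\sup_xv_x^{\mathrm T}\bar Gv_x,\qquad L=\begin{cases}1&\text{if }\beta\log n\le10^{-3},\\ \min\{1+n\|\Sigma\|,\ \log n\}&\text{otherwise.}\end{cases}$$
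A standard matrix concentration argument, given in Appendix B, shows that for $n/2\le N\le n$
$$\mathbb P\big(G_{\mathcal D_N}\preceq C_\sigma L\bar G\big)\ge1-8n^{-27}. \tag{12}$$
On this event, (4) bounds the effect of one further example by $C_\sigma\gamma$, where
$$\gamma=\min\{1,L\beta\}\,\min\{\|\Sigma\|,L/n\}\le\frac{\log n}{n}.$$

**Theorem 3.** *Under assumptions i–iii, for $n\ge4$,*
$$\Delta(E^g_{\mathcal D_n})\le C_\sigma\,\ell\Big(\frac{\gamma+n^{-10}}{\operatorname{sd}E^g_{\mathcal D_n}}\Big).$$
*In particular, for fixed $\sigma>0$, the generalisation error is asymptotically normal along any sequence of covariance functions and input distributions for which $n\operatorname{sd}(E^g_{\mathcal D_n})/\log n\to\infty$.*

*Proof.* Put $T=(I+n\Sigma/L)^{-1}$, $\psi_i=T^{1/2}v_{X_i}$ and $B=\Sigma T$. Since $T\preceq I$ and $T\preceq L\bar G$,
$$\|\psi_i\|^2\le\min\{\sigma^{-2},L\beta\},\qquad\|B\|\le\min\{\|\Sigma\|,L/n\}.$$
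With $G=G_{\mathcal D_n}$, let
$$H=T^{1/2}G^{-1}T^{1/2}=T+\sum_i\psi_i\psi_i^{\mathrm T}.$$
Then $e=\operatorname{tr}BH^{-1}$.

On the event in (12) we have both $G^{-1}\succeq I$ and $G^{-1}\succeq n\Sigma/(C_\sigma L)$, so $H\succeq c_\sigma I$. Choose $f$ smooth on $[0,\infty]$ and equal to $1/x$ for $x\ge c_\sigma$, and set $\tilde e=\operatorname{tr}Bf(H)$. Theorem 2 gives
$$\Delta(\tilde e)\le C_\sigma\,\ell(\gamma/\operatorname{sd}\tilde e).$$

Since $\operatorname{tr}B\le\sigma^{-2}$, both $e$ and $\tilde e$ are bounded by a constant depending on $\sigma$. They agree outside an event of probability at most $8n^{-27}$. Their means and standard deviations therefore differ by at most $C_\sigma n^{-13}$.

We may assume that $\operatorname{sd}e$ exceeds a large constant times $n^{-10}$, since otherwise the bound is trivial. Then $\operatorname{sd}\tilde e\ge\frac12\operatorname{sd}e$, and
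$$\Delta(e)\le\Delta(\tilde e)+8n^{-27}+C_\sigma n^{-13}/\operatorname{sd}e .$$
As $\operatorname{sd}e\le\sigma^{-2}$, the theorem follows from (2). ∎

### 5.5 An upper bound on the variance

The size of the fluctuations can be bounded by combining (6) with exchangeability. Mourtada and Rosasco (2022) use a similar combination for the mean error of ridge regression.

**Theorem 4.** *Under assumptions i–iii,*
$$\operatorname{Var}E^g_{\mathcal D_n}\le\frac{C_\sigma}{n}\,\mathbb E\int s_n^2\,d\mu\le\frac{C_\sigma}{n}\big(E^g(n)-\sigma^2\big).$$

*Proof.* Let $x,y,z$ be further independent inputs. The inequality of Efron and Stein (1981) and (4) give
$$\operatorname{Var}e\le n\,\mathbb E\big(D_xe(\mathcal D_{n-1})\big)^2\le n\,\mathbb E[g_{xy}^2g_{xz}^2],$$
where $g$ refers to $\mathcal D_{n-1}$.

Let $\hat g$ refer to $\eta=\mathcal D_{n-1}+y+z$. Two uses of (6) give $|g_{xy}|\le C_\sigma(|\hat g_{xy}|+|\hat g_{xz}\hat g_{zy}|)$, and likewise with $y$ and $z$ exchanged. Hence
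$$g_{xy}^2g_{xz}^2\le C_\sigma\big(\hat g_{xy}^2\hat g_{xz}^2+(\hat g_{xy}^4+\hat g_{xz}^4)\hat g_{yz}^2\big).$$

By exchangeability, we may average the right side over the $n(n+1)$ ordered pairs $(y,z)$ in $\eta$. For every input $u$ we have $\sum_{y\in\eta}\hat g_{uy}^2\le\hat g_{uu}\le\sigma^{-2}$. The sum over pairs is thus at most $C_\sigma\hat g_{xx}^2$.

Finally, $\sigma^2\hat g_{xx}$ has the law of $s_{n+1}(x)$, and $s_{n+1}\le s_n\le1$. ∎

## 6 Results

### 6.1 Stationary covariance functions

To apply Theorem 3 we need a lower bound on the variance. Close pairs of inputs supply one, because a second observation at nearly the same place is less useful than the first.

Let $\mu$ be uniform on $[0,1]^d$ and let $n^{-2}\le\lambda^d\le1$. We consider two cases, each with a resolution length $h$.

**(A)** The shape $k$ is regular and $n\lambda^d\le\rho$ for a fixed $\rho$. Set $h=\lambda$.

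**(B)** The shape $k$ is Matérn and $n\lambda^d\ge1$. Set $h=\lambda(n\lambda^d)^{-1/(2\nu+d)}$.

In this subsection constants may depend on $\sigma,d,k$ and $\rho$, but not on $n$ or $\lambda$.

**Theorem 5.** *Let $N_*=\min\{n^2h^d,h^{-d}\}$. In either case, for $n\ge C$,*
$$\Delta(E^g_{\mathcal D_n})\le\frac{C\log^C(2+N_*)}{\sqrt{N_*}} .$$
*In case (A), also $\operatorname{Var}E^g_{\mathcal D_n}\ge c\,n^2\lambda^{3d}$.*

In case (A) we have $N_*\ge\min\{n^2\lambda^d,n/\rho\}$, and in case (B) we have $N_*\ge n^{d/(2\nu+d)}$. For a Matérn process, the error is therefore asymptotically normal along every sequence with $\lambda\le1$ and $n^2\lambda^d\to\infty$. This range begins within the initial linear part of the learning curve and includes its whole asymptotic tail.

For any regular shape, Theorems 4 and 5 also show that the variance has exact order $1/n$ when $n\lambda^d$ stays between positive constants.

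*Proof.* Put $\epsilon=(1+nh^d)^{-1}$ and $\kappa=h^d\epsilon$.

*Step 1: deterministic estimates.* We claim that, for some $\alpha>0$ and all $x,y$ in the cube with $|x-y|\le h$,
$$c\epsilon\le v_x^{\mathrm T}\bar Gv_x\le C\epsilon,\qquad\|\bar G^{1/2}(v_x-v_y)\|^2\le C\epsilon\Big(\frac{|x-y|}h\Big)^\alpha,\qquad\|\Sigma\bar G\|\le C\kappa. \tag{13}$$

In case (A), integrability of $k$ gives $\|\Sigma\|\le C\lambda^d$. Hence $cI\preceq\bar G\preceq I$, and (13) follows from regularity.

In case (B), $nh^d\ge1$, so the last estimate follows from $\|\Sigma\bar G\|\le1/n$. Put $s=\nu+d/2$. Take the feature space to be the reproducing kernel Hilbert space on $\mathbb R^d$. Its squared norm is comparable to $\lambda^{-d}\|f\|_2^2+\lambda^{2s-d}|f|_{H^s}^2$, and $\lambda^{2s-d}=nh^{2s}$. The form $u^{\mathrm T}\bar Gu$ is therefore comparable to the squared dual norm of $u$ with respect to
$$\lambda^{-d}\|f\|_{L^2(\mathbb R^d)}^2+nh^{2s}|f|_{H^s(\mathbb R^d)}^2+n\|f\|_{L^2([0,1]^d)}^2 .$$
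For a smooth bump of height one and width $h$ this expression is at most $Cnh^d$, which gives the lower bound in (13). The two upper bounds, with $\alpha=\min(\nu,1)$, follow from the Sobolev embedding rescaled to a cube of side $h$ inside $[0,1]^d$ containing $x$ and $y$.

*Step 2: reduction to two points.* Let $\eta=\mathcal D_{n-2}$ and $Q(x,y)=\mathbb E\,D_{xy}e(\eta)$. The second-order term of the Hoeffding decomposition of $e(\mathcal D_n)$ has as its kernel the doubly centred version of $Q$. By orthogonality,
$$\operatorname{Var}e\ge\binom n2\Big[\iint Q^2\,dx\,dy-2\sup_x\Big(\int|Q(x,y)|\,dy\Big)^2\Big]. \tag{14}$$

Let $\mathcal G$ be the event in (12) for $\eta$. Its complement contributes $O(n^{-27})$ to each expectation below. This is negligible, since $\kappa\ge cn^{-2}$, $\epsilon\ge c/n$ and $L\le\log n$.

On $\mathcal G$ we have $\|\Sigma^{1/2}G_\eta\Sigma^{1/2}\|\le CL\kappa$, and hence $G_\eta\Sigma G_\eta\preceq CL^2\kappa\bar G$. By (13),
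$$|g_{xy}|\le CL\epsilon,\qquad|p_{xy}|\le CL^2\kappa\epsilon .$$
If $|x-y|\le\theta h$ with $\theta\le1$, the Cauchy–Schwarz inequality also gives
$$\begin{aligned}|g_{xy}-g_{xx}|+|g_{yy}-g_{xx}|&\le CL\epsilon\,\theta^{\alpha/2},\\ |p_{xy}-p_{xx}|+|p_{yy}-p_{xx}|&\le CL^2\kappa\epsilon\,\theta^{\alpha/2}.\end{aligned} \tag{15}$$

*Step 3: close pairs.* Setting $y=x$ in (5) gives
$$D_{xx}e=\frac{2g_{xx}p_{xx}}{(1+g_{xx})(1+2g_{xx})}\ge c\,g_{xx}p_{xx}.$$
Write $\bar g=v_x^{\mathrm T}\bar Gv_x$. Choose $\theta_0=cL^{-2/\alpha}$ so that the first bound in (15) is at most $\bar g/4$. On $\mathcal G$,
$$p_{xx}=\int g_{xy}^2\,dy\ge c(\theta_0h)^d(g_{xx}-\bar g/4)_+^2 .$$
Since $\mathbb Eg_{xx}\ge\bar g$, we have $\mathbb E[g_{xx}\mathbf 1_{\mathcal G}]\ge\bar g/2$. Jensen's inequality for $t\mapsto(t-\bar g/4)_+^3$ now gives
$$\mathbb E[\mathbf 1_{\mathcal G}D_{xx}e]\ge c\,\theta_0^d\kappa\epsilon^2 .$$

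Expression (5) is linear in the entries $p$. Its coefficients vanish at $g=0$, and they are Lipschitz on the positive semidefinite $2\times2$ matrices $g$ with entries at most $\sigma^{-2}$ in modulus. Thus (15) gives $|D_{xy}e-D_{xx}e|\le CL^3\kappa\epsilon^2\theta^{\alpha/2}$ on $\mathcal G$.

For a sufficiently small $\theta=cL^{-C}$, it follows that $Q(x,y)\ge c\,\theta_0^d\kappa\epsilon^2$ whenever $|x-y|\le\theta h$. Therefore
$$\iint Q^2\,dx\,dy\ge cL^{-C}\kappa^2\epsilon^4h^d. \tag{16}$$

*Step 4: the centring term.* On $\mathcal G$,
$$\int g_{xy}^2\,dy=p_{xx},\qquad\int p_{xy}^2\,dy\le(CL\kappa)^2p_{xx}.$$
Equation 5 and the Cauchy–Schwarz inequality give $\int|Q(x,y)|\,dy\le CL^4\kappa^2\epsilon$. The square of this bound is $CL^8\kappa^2\epsilon^4h^{2d}$. Since $h^d\le Cn^{-c}$, it is negligible compared with (16). Hence
$$\operatorname{Var}e\ge cL^{-C}n^2\kappa^2\epsilon^4h^d\ge cL^{-C}(\kappa\epsilon)^2N_* . \tag{17}$$

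*Step 5: conclusion.* By (13), $\gamma+n^{-10}\le CL^2\kappa\epsilon$. Theorem 3 and (17) give $\Delta(E^g_{\mathcal D_n})\le C\ell(L^C/\sqrt{N_*})$.

In case (A), $L\le C$, and (17) also gives the stated variance bound. In case (B), either $L=1$ or $\epsilon\ge c/\log n$. In the latter situation $N_*=h^{-d}\ge cn/\log n$, so $L\le C\log(2+N_*)$. ∎

### 6.2 The role of the assumptions

*A large fixed variance is not enough.* Take $\sigma=1$ and fix an integer $m$. Let $v_x$ equal each of $m$ orthonormal vectors with probability $1/n$, and zero otherwise. The numbers $N_1,\dots,N_m$ of visits to these vectors converge, with all moments, to independent Poisson variables of mean one.

We have $ne=\sum_j(1+N_j)^{-1}$, whose limit is discrete and has variance proportional to $m$. Thus no condition of the form $n\operatorname{sd}E^g_{\mathcal D_n}\ge\text{constant}$ implies asymptotic normality. The universal threshold in Theorem 3 is optimal up to the factor $\log n$.

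In the same example, choose a smooth $f$ with $f(0)=0$ and $f=1$ on $[1,\infty)$. Then $\operatorname{tr}f(K)$ converges to a binomial variable with standard deviation of order $\sqrt m$ and an atom of order $1/\sqrt m$. The rate in (11) is therefore optimal up to its logarithm.

*Noise is needed.* Let $n$ be even and take $C_p(x,y)=x^{\mathrm T}y$ on the unit ball of $\mathbb R^{n/2}$. Let the input be zero with probability $1/2$, and otherwise uniform on the unit sphere.

Without noise, the posterior variance at $x$ is its squared distance from the span of the training inputs. If $J$ of these are non-zero, then almost surely
$$E^g_{\mathcal D_n}=\tfrac12(1-2J/n)_+ .$$
The standard deviation is of order $n^{-1/2}$, far above the threshold. Nevertheless $\sqrt n\,E^g_{\mathcal D_n}$ converges in law to $\frac12\max(Z,0)$ with $Z$ standard normal, so the limit is not normal.

## 7 Discussion

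For a bounded covariance function and a fixed positive noise level, we have obtained an alternative. Either the standard deviation of the Bayesian generalisation error is already $O((\log n)/n)$, or the error is approximately normal. In the first case the learning curve describes individual training sets to that accuracy. In the second, its mean and variance determine approximate confidence limits. For Matérn processes on a cube, normality holds as soon as the expected number of pairs of inputs within one lengthscale diverges.

For smooth statistics of the Gram matrix, divergence of the variance is enough. No limiting spectral distribution, independence between coordinates, or formula for the variance is needed.

The results have several limitations. The constants have not been optimised, and they deteriorate as the noise vanishes. Equation 11 is uninformative when the variance stays bounded, as it does for classical sample covariance matrices in the proportional regime, where normality depends on further structure. The variance in Theorem 5 has been bounded, but not evaluated exactly.

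We do not know whether the logarithm in Theorem 1 can be removed, or whether $n\operatorname{sd}E^g_{\mathcal D_n}\to\infty$ suffices in Theorem 3. The error under a misspecified prior also remains to be treated.

## Appendix A: The two-point condition for spectral statistics

We complete the proof of Theorem 2. By scaling, take $\|B\|\le1$. Write $H_\eta=H_0+\sum_{x\in\eta}v_xv_x^{\mathrm T}$, where $\|v_x\|^2\le b$.

*Resolvents.* For $z\in\mathbb C\setminus[0,\infty)$ put
$$R_\eta=(H_\eta-z)^{-1},\qquad F_z(\eta)=\operatorname{tr}B(R_\eta-R_\emptyset),\qquad\varrho(z)=\sup_{t\ge0}\frac{1+t}{|t-z|}\ge1 .$$
Both $\|R_\eta\|$ and $\|H_\eta^{1/2}R_\eta\|$ are at most $\varrho$. In this appendix, $\lesssim$ hides a factor $C\varrho^C(1+b)^C$.

Define, without complex conjugation,
$$g_{xy}=v_x^{\mathrm T}R_\eta v_y,\qquad p_{xy}=v_x^{\mathrm T}R_\eta BR_\eta v_y,\qquad\alpha_{xy}(\eta)=|g_{xy}|+|p_{xy}| .$$
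These are symmetric in $x$ and $y$, and $\alpha_{xy}\le2\varrho^2b$. Equations 4–6 hold with $F_z$ in place of $e$, by the same algebra.

The denominators in those equations have bounded reciprocals. Indeed,
$$(1+v_x^{\mathrm T}R_\eta v_x)^{-1}=1-v_x^{\mathrm T}R_{\eta+x}v_x$$
has modulus at most $1+\varrho b$, and the denominator of (5) equals $(1+v_x^{\mathrm T}R_\eta v_x)(1+v_y^{\mathrm T}R_{\eta+x}v_y)$. Consequently
$$|D_xF_z(\eta)|\lesssim b,\qquad|D_{xy}F_z(\eta)|\lesssim\alpha_{xy}(\eta)^2. \tag{18}$$

By (6), deleting $u\in\eta$ gives $\alpha'_{xy}\lesssim\alpha_{xy}+\alpha_{xu}\alpha_{uy}$. When $u$ is $x$ or $y$, this reduces to $\alpha'_{xy}\lesssim\alpha_{xy}$.

Now fix $\eta=\{x_1,\dots,x_N\}$ and write $\alpha_{ij}=\alpha_{x_ix_j}(\eta)$. Delete $x_k$ first, where required, and then $x_i$ and $x_j$. From (18),
$$|D_{x_ix_j}F_z(\eta^{ij})|\lesssim\alpha_{ij}^2,\qquad|D_{x_ix_j}F_z(\eta^{ijk})|\lesssim\alpha_{ij}^2+\min(\alpha_{ik}^2,\alpha_{jk}^2).$$
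Since $\sum_jv_{x_j}v_{x_j}^{\mathrm T}\preceq H_\eta$, the row sums satisfy
$$\sum_j\alpha_{ij}^2\le2\|H_\eta^{1/2}R_\eta v_{x_i}\|^2+2\|H_\eta^{1/2}R_\eta BR_\eta v_{x_i}\|^2\le4\varrho^4b .$$
Hence $F_z$ satisfies the two-point condition with $A^{(z)}_{ij}=C\varrho^C(1+b)^C\alpha_{ij}^2$ and $M\lesssim b$.

*Smooth functions.* Let $f(t)=\chi(1/(1+t))$, and extend $\chi$ to a smooth function of compact support on $\mathbb R$. For any chosen $q$, the Helffer–Sjöstrand formula (Davies, 1995, Chapter 2) gives
$$\chi(y)=\int_{\mathbb C}\frac{\varphi(\zeta)}{y-\zeta}\,d^2\zeta,$$
where $\varphi$ has compact support and $|\varphi(\zeta)|\le C_{\chi,q}|\operatorname{Im}\zeta|^q$.

With $y=1/(1+t)$ and $z=1/\zeta-1$,
$$\frac1{y-\zeta}=-\frac1\zeta-\frac1{\zeta^2(t-z)},\qquad\varrho(z)\le\frac{|\zeta|}{|\operatorname{Im}\zeta|}.$$
For $q$ large enough, it follows that $F=\int F_z\,\pi(dz)$ for a complex measure $\pi$ with $\int\varrho^C\,d|\pi|\le C_f$. The underlying operator integral converges in trace norm.

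Take $A=\int A^{(z)}\,|\pi|(dz)$. The integral of a minimum is at most the minimum of the integrals, so $F$ satisfies the two-point condition with $M=C_fb(1+b)^C$.

*The log determinant.* Take $H_0=0$ and $z=-1$. For $F=\log\det(I+H_\eta)$,
$$D_xF=\log(1+g_{xx}),\qquad D_{xy}F=\log\Big(1-\frac{g_{xy}^2}{(1+g_{xx})(1+g_{yy})}\Big).$$
Since $(1+g_{xx})(1+g_{yy})-g_{xy}^2\ge1$, we have $|D_xF|\le b$ and $|D_{xy}F|\le g_{xy}^2$. Thus (18) holds, and the resolvent argument applies unchanged.

Theorem 1 now proves Theorem 2. ∎

## Appendix B: Proof of Equation 12

We use the following consequence of Tropp (2015, Theorem 7.7.1). Let $Z_i$ be independent centred self-adjoint matrices with $\|Z_i\|\le b$. Suppose that $\sum\mathbb EZ_i^2\preceq W$, where $\|W\|\le b$ and $\operatorname{tr}W\le nb$. Then for $u\ge\sqrt b+b/3$,
$$\mathbb P\Big(\lambda_{\max}\Big(\sum Z_i\Big)>u\Big)\le4(n+1)\exp\Big(-\frac{u^2/2}{b+bu/3}\Big).$$
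To obtain this form, raise the top eigenvalue of $W$ to $b$. The bound extends to a separable Hilbert space through increasing finite-dimensional compressions.

Set $b=10^{-3}/\log n$. Let $t=1$ if $\beta\le b$, and $t=1+1/(b\sigma^2)$ otherwise. With $P=(tI+n\Sigma)^{-1/2}$, we have $\|Pv_x\|^2\le b$ in both cases.

Apply the inequality with $u=1/4$ to $Z_i=P(\Sigma-v_{X_i}v_{X_i}^{\mathrm T})P$ for $i\le N$, taking $W=bnP\Sigma P$. Outside an event of probability at most $8n\exp(-3/(104b))\le8n^{-27}$,
$$\sum_{i\le N}v_{X_i}v_{X_i}^{\mathrm T}\succeq N\Sigma-\tfrac14(tI+n\Sigma)\succeq\tfrac14(n\Sigma-tI).$$
This implies $G_{\mathcal D_N}\preceq(4+t)\bar G$. We also always have $G_{\mathcal D_N}\preceq I\preceq(1+n\|\Sigma\|)\bar G$. Together these prove (12). ∎
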